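# Three Linear Sources Can Trap Any Number of Competing Affine Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a time series which switches among linear sources, and a bank of affine predictors which compete for its data, the winner being retrained by least squares. We prove that enlarging the bank does not guarantee specialization.

Assume standard Gaussian regressors and sources of unit output variance, whose coefficient vectors have mean zero and second moment matrix at most $I/2$. Three noise-free sources at angles of $120^\circ$ are an example. Then, for every number of predictors, the bank which ignores its input and optimally quantizes the output is a strict local minimum of the winner-take-all loss. For stationary ergodic data, distinct initial biases and small initial slopes, the on-line algorithm converges to this bank with probability tending to one as its initial regularization grows. For independent data and initial weights with a positive density, it does so with positive probability under any regularization. The allocation is then asymptotically independent of the source. With two predictors the second moment bound is unnecessary.

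We also construct non-global local minima for predictors without bias and for allocation in blocks of any length. This construction uses six sources, which depend on the block length and the number of predictors.

## 1 Introduction

Suppose that several unknown sources take turns in generating a time series. A standard way to separate them is to give each datum to the predictive module which predicts it best, and then retrain that module on everything it has received. Schemes of this kind are used for time series segmentation [1, 2, 3] and switched system identification [4, 5]. Their batch form is alternating minimization for mixed regression [6].

Petridis and Kehagias [1] showed that two modules specialize in two sources, provided that the allocation probabilities depend in a prescribed way on the past allocation counts. They argued informally that further sources can be handled by further modules. Their hypotheses are not derived from any training law. Two questions therefore remain. Does an actual least squares learner specialize? If it can fail, do sufficiently many modules remove the failure?

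Convergence from a good initialization is studied in [5, 6]. Global results for two components and centered regressors appear in [7, 8]. For Gaussian mixtures and $k$-means, bad local optima occur when the number of components is matched exactly [9, 10]. On the other hand, a moderate surplus of components makes gradient EM converge for well separated Gaussian mixtures [11]. In one dimension, population EM with free weights converges whenever there are enough components [12]. These results suggest that spare modules should rescue competition.

We show that they need not. The obstruction is a bank of *constant* predictors, which divides the data according to the value of the output. It is known that an optimal winner-take-all bank quantizes the conditional law of the output [13]. Our bank quantizes the marginal law and learns nothing about the sources. The main result is that, for one fixed triple of noise-free, equiprobable, well separated sources, this state is stable for **every** number of modules, although three modules could predict without error. To our knowledge, no such result was known for the winner-take-all loss.

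## 2 Parallel Data Allocation

At time $t$ there is a hidden source $Z(t)\in\{1,\dots,K\}$, a regressor $X(t)\in\mathbb R^d$ and an observation $Y(t)\in\mathbb R$. The regressor may consist of past observations, inputs, or fixed functions of these. Put $U=(1,X)$.

There are $m\ge2$ modules. Module $k$ has weights $w_k=(y_k,\xi_k)$, with bias $y_k$ and slope $\xi_k$, and predicts $w_k\cdot U$. We study the algorithm of [1] with least squares training.

> Choose $w_1(0),\dots,w_m(0)$ and $\lambda>0$.
>
> For $t=1,2,\dots$
>
> - Set $W(t)=\arg\min_k|Y(t)-w_k(t-1)\cdot U(t)|$, breaking ties arbitrarily.
> - For each $k$, let $w_k(t)$ minimize
> $$\lambda|w-w_k(0)|^2+\sum_{s\le t,\ W(s)=k}(Y(s)-w\cdot U(s))^2.$$
>
> Next $t$.

This is recursive least squares with initial covariance $I/\lambda$. Let $N_{ik}(t)$ be the number of data from source $i$ allocated to module $k$ up to time $t$. The winner-take-all loss is
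$$L(w)=E\min_k(Y-w_k\cdot U)^2.$$

A bank is *constant* if all its slopes vanish. For biases $y_1<\dots<y_m$, write
$$h_k=y_{k+1}-y_k,\qquad c_k=\tfrac12(y_k+y_{k+1}),\qquad I_k=(c_{k-1},c_k),$$
with $c_0=-\infty$ and $c_m=\infty$.

Let $\varphi$ be the standard normal density. The optimal $m$-point mean square quantizer $y_1^*<\dots<y_m^*$ of $\varphi$ is unique, and its cells $I_k^*$ satisfy the centroid condition [14, 15]
$$\int_{I_k^*}(z-y_k^*)\varphi(z)\,dz=0.\tag{1}$$
Let $w^*$ be the constant bank with biases $y^*$, and put
$$P_k=\int_{I_k^*}\varphi(z)\,dz,\qquad D_k=\int_{I_k^*}(z-y_k^*)^2\varphi(z)\,dz.$$

## 3 Convergence

Let $\alpha_i=\Pr(Z(t)=i)>0$. Our assumptions concern only the time series.

**C1** The process $(Z(t),X(t),Y(t))$ is stationary and ergodic. Given $Z(t)=i$, we have $X(t)\sim N(0,I)$ and $Y(t)=\theta_i\cdot X(t)+e(t)$. Here $|\theta_i|\le1$, and $e(t)\sim N(0,1-|\theta_i|^2)$ is independent of $X(t)$.

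**C2** $\sum_i\alpha_i\theta_i=0$.

By C1, every source has output law $N(0,1)$, so the sources can be distinguished only through the regressor. Source $i$ is noise-free when $|\theta_i|=1$. Put
$$\Sigma=\sum_i\alpha_i\theta_i\theta_i^T,\qquad \sigma=\|\Sigma\|\le1.$$

**Theorem 1** *Assume C1, C2, and that either $\sigma\le1/2$ or $m=2$. Then, as $v\to0$,*
$$L(w^*+v)\ge L(w^*)+\frac1{12}\sum_{k=1}^mD_k|v_k|^2-o(|v|^2).$$
*Hence $w^*$ is a strict local minimum. If the sources are noise-free and $m\ge K$, it is not global, since $\min L=0<L(w^*)$.*

Call a run of the algorithm *trapped* if, after renumbering the modules,
$$w(t)\to w^*\qquad\text{and}\qquad N_{ik}(t)/t\to\alpha_iP_k\quad\text{for all }i,k.$$
In a trapped run, every module receives the sources in the same proportions as the unsegmented series.

**Theorem 2** *Assume the hypotheses of Theorem 1.*

*(i) For every compact set of constant banks with distinct biases, there is $r>0$ with the following property. With probability one, for all sufficiently large $\lambda$, every run starting within distance $r$ of this set is trapped.*

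*(ii) Suppose also that the triples $(Z(t),X(t),Y(t))$ are independent, and that $w(0)$ is drawn independently of them from an everywhere positive density. Then, for every $\lambda>0$, the run is trapped with positive probability.*

Part (i) does not require the initial biases to be near $y^*$. If the biases are drawn from a density, the probability of being trapped tends to one as the initial slopes tend to zero and $\lambda\to\infty$.

**Two sources.** Take $K=m=2$, $\alpha_1=\alpha_2$ and $\theta_2=-\theta_1$. In a trapped run $N_{21}(t)/N_{11}(t)\to1$. The conclusion of [1] is that this ratio tends to zero or infinity. Hence the hypotheses of [1] cannot hold in general for least squares modules.

**Many sources.** Three equiprobable unit vectors at angles of $120^\circ$ have $\sigma=1/2$. Both theorems therefore apply to this one triple for all $m$. For each fixed $m$, a nearby local minimum also survives small arbitrary changes of the coefficients and source probabilities. Indeed, $L$ exceeds $L(w^*)$ on a small sphere about $w^*$ and depends continuously on these parameters.

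### Proof of Theorem 1

Let $\mathcal W$ be the open set of banks with $y_1<\dots<y_m$ and all $|\xi_k|<1$. A tie between modules $k$ and $l$ requires
$$(w_k-w_l)\cdot U=0\qquad\text{or}\qquad 2Y=(w_k+w_l)\cdot U.$$
For $w\in\mathcal W$ both events have probability zero. Let $A_k(w)$ be the event that module $k$ wins. By dominated convergence,
$$\nabla_kL(w)=-2E[1_{A_k}(Y-w_k\cdot U)U],\qquad G_k(w):=E[1_{A_k}UU^T]$$
exist and are continuous on $\mathcal W$. Also $0\preceq G_k\preceq I$.

By C1, $Y$ is independent of $Z$. Given $Z=i$, we can write $X=\theta_iY+X'$, where $X'\sim N(0,I-\theta_i\theta_i^T)$ is independent of $Y$. Thus C2 gives $E[X\mid Y]=0$, and
$$M(z):=\varphi(z)E[UU^T\mid Y=z]=\varphi(z)\begin{pmatrix}1&0\\0&I+(z^2-1)\Sigma\end{pmatrix}.$$

**Lemma 1** *At a constant bank $w^\circ\in\mathcal W$,*
$$\nabla_{\xi_k}L=0,\qquad \partial_{y_k}L=-2\int_{I_k}(z-y_k)\varphi,\qquad G_k=\int_{I_k}M\succ0.$$
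*Moreover, uniformly on compact sets of such banks,*
$$G_k(w^\circ+v)=G_k(w^\circ)+O(|v|),\qquad \nabla L(w^\circ+v)=\nabla L(w^\circ)+\nabla Q(v)+o(|v|),$$
*where*
$$Q(v)=\sum_{k=1}^m v_k^T\Big(\int_{I_k}M\Big)v_k-\sum_{k=1}^{m-1}\frac{h_k}{4}(v_k+v_{k+1})^TM(c_k)(v_k+v_{k+1}).\tag{2}$$

*Proof.* At $w^\circ$, module $k$ wins when $Y\in I_k$. This gives the first three formulas.

Put $\varepsilon=|v|$ and condition on $Z=i$. The event that $|Y|$ or $|X'|$ exceeds $\varepsilon^{-1/2}$ contributes $o(\varepsilon)$ to the expectation of any function of polynomial growth. Outside this event, each prediction is within $O(\varepsilon^{1/2})$ of $y_k$, so the predictions retain their order.

Module $k$ then wins exactly when $T_{k-1}<Y<T_k$. Here $T_0=-\infty$, $T_m=\infty$, and the other $T_k$ solve, for fixed $X'$, the affine equation
$$Y=c_k+\tfrac12(v_k+v_{k+1})\cdot(1,\theta_iY+X').$$
Consequently
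$$T_k-c_k=\tfrac12(v_k+v_{k+1})\cdot(1,\theta_ic_k+X')\,(1+O(\varepsilon)).$$

Let $F(U,Y)$ be a polynomial. Integrate over $Y$, expand at the two endpoints, and average over $X'$ and $i$. This yields
$$E[1_{A_k(w^\circ+v)}F]=E[1_{\{Y\in I_k\}}F]+J_k-J_{k-1}+o(\varepsilon),$$
where $J_0=J_m=0$ and
$$J_k=\tfrac12\varphi(c_k)E[F\,(v_k+v_{k+1})\cdot U\mid Y=c_k].$$
The choice $F=UU^T$ gives the estimate for $G_k$. The choice $F=(Y-y_k)U$ gives
$$J_k-J_{k-1}=\frac{h_k}{4}M(c_k)(v_k+v_{k+1})+\frac{h_{k-1}}4M(c_{k-1})(v_{k-1}+v_k).$$
Substituting in $\frac12\nabla_kL=G_kv_k-E[1_{A_k}(Y-y_k)U]$ proves the expansion. All the estimates are uniform when the biases are bounded and their gaps are bounded below. ∎

The negative terms in (2) are the gain from moving the cell boundaries. For slowly varying $v$ and large $m$, they nearly cancel the positive terms. The next lemma settles the sign for every $m$, using only the centroid condition.

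**Lemma 2** *If $\sigma\le1/2$ or $m=2$, then at $w^*$ we have $Q(v)\ge\frac1{12}\sum_kD_k|v_k|^2$.*

*Proof.* We omit the stars. Diagonalizing $\Sigma$ splits $Q$ into scalar forms
$$Q_s(v)=\sum_kv_k^2\int_{I_k}M_s-\sum_k\kappa_k(v_k+v_{k+1})^2,$$
where
$$M_s(z)=\varphi(z)(1+s(z^2-1)),\qquad \kappa_k=\tfrac14h_kM_s(c_k)\ge0.$$
Here $s$ is an eigenvalue of $\Sigma$, or $s=0$ for the bias coordinate.

If $m=2$, then $\int_{I_k}M_s=1/2$, $\kappa_1=(1-s)/(2\pi)$ and $D_k=1/2-1/\pi$. Hence $Q_s\ge\sum_kD_kv_k^2$ for all $s\in[0,1]$.

For general $m$, the form $Q_s$ is affine in $s$, so it suffices to treat $s=0$ and $s=1/2$. Using $(a+b)^2=2a^2+2b^2-(a-b)^2$, write
$$Q_s(v)=\sum_kV_kv_k^2+\sum_k\kappa_k(v_k-v_{k+1})^2,\tag{3}$$
where
$$V_k=\int_{I_k}M_s-\big[(z-y_k)M_s(z)\big]_{c_{k-1}}^{c_k}=-\int_{I_k}(z-y_k)M_s'(z)\,dz.$$
We have $-M_s'=\varphi\psi$ with $\psi(z)=(1-3s)z+sz^3$. By (1), we may replace $\psi(z)$ by $\psi(z)-\psi(y_k)$. Therefore
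$$V_k=\int_{I_k}(z-y_k)^2\big[1-3s+s(z^2+zy_k+y_k^2)\big]\varphi(z)\,dz.\tag{4}$$
For $s=0$ this gives $V_k=D_k$, as required. This case is the classical stability of the Gaussian quantizer [15].

For $s=1/2$ the central $V_k$ can be negative, and we must use the second sum in (3). Expanding $(a-b-\eta(a+b)/2)^2\ge0$ and using $(a+b)^2\le2(a^2+b^2)$ gives
$$(a-b)^2\ge\eta(a^2-b^2)-\tfrac12\eta^2(a^2+b^2).$$
Apply this to the $k$-th term with
$$\eta=h_kg(c_k),\qquad g(z)=\frac{z}{2(1+z^2)}.$$
Put $u=z^2/(1+z^2)$. Then $M_{1/2}g=z\varphi/4$ and $M_{1/2}g^2=u\varphi/8$. At the endpoints of $I_k$, the difference $z-y_k$ equals $-h_{k-1}/2$ and $h_k/2$. We obtain $Q_{1/2}(v)\ge\sum_k\widetilde V_kv_k^2$, where
$$\widetilde V_k=V_k+\Big[\tfrac14(z-y_k)^2z\varphi-\tfrac18(z-y_k)^3u\varphi\Big]_{c_{k-1}}^{c_k}.$$
The bracket vanishes at infinite endpoints.

Write the bracket as the integral of its derivative. By (1), $\int_{I_k}(z-y_k)z\varphi=D_k$. Also
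$$(u\varphi/8)'=z\beta\varphi,\qquad \beta=\tfrac14(1-u)^2-\tfrac18u.$$
Together with (4), this gives
$$\widetilde V_k=\int_{I_k}(z-y_k)^2\,\Gamma(z,y_k)\,\varphi(z)\,dz,$$
$$\Gamma(z,y)=\tfrac14-\tfrac38u+(\tfrac14-\beta)z^2+(\tfrac12+\beta)zy+\tfrac12y^2.$$

Minimize over $y\in\mathbb R$ and use $|\beta|\le1/4$:
$$\begin{aligned}\Gamma&\ge\tfrac14-\tfrac38u+z^2\big(\tfrac18-\tfrac32\beta-\tfrac12\beta^2\big)\\&\ge\tfrac14-\tfrac38u+z^2\big(\tfrac3{32}+\tfrac3{16}u-\tfrac38(1-u)^2\big).\end{aligned}$$
Finally, $z^2(1-u)^2=u(1-u)$ and $z^2\ge u+u^2$. Hence
$$\Gamma\ge\tfrac14-\tfrac{21}{32}u(1-u)\ge\tfrac{11}{128}>\tfrac1{12},$$
and $\widetilde V_k\ge D_k/12$. ∎

By (1) and Lemma 1, $\nabla L(w^*)=0$ and $L(w^*+v)=L(w^*)+Q(v)+o(|v|^2)$. Lemma 2 now proves Theorem 1. ∎

The bank $w^*$ also attracts population alternating minimization. That iteration is $w\mapsto w-\frac12G(w)^{-1}\nabla L(w)$, with $G=\operatorname{diag}(G_k)$. Its derivative at $w^*$ is $I-G^{-1}Q$, whose eigenvalues lie in $[0,1)$ because $0\prec Q\preceq G$.

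### Proof of Theorem 2

We use a pathwise form of Ljung's differential equation method [17]. Let $H(w,t)$ have $k$-th component $(U(t)U(t)^T,\,U(t)Y(t))$ if module $k$ of the bank $w$ wins at time $t$, and zero otherwise. Put $\bar H(w)=EH(w,t)$.

In terms of the state $S=(R_k,b_k)_{k\le m}$, with $w_k=R_k^{-1}b_k$, the algorithm is
$$(\lambda+t)S(t)=(\lambda+t-1)S(t-1)+H(w(t-1),t).\tag{5}$$
It starts from $R_k=I$ and $b_k=w_k(0)$. We shall also run (5) from other states with all $R_k\succ0$.

On the open set $\mathcal S=\{S:\text{all }R_k\succ0,\ w\in\mathcal W\}$, consider $dS/d\tau=\bar H(w)-S$. Equivalently,
$$\dot R_k=G_k(w)-R_k,\qquad \dot w_k=-\tfrac12R_k^{-1}\nabla_kL(w).\tag{6}$$
The right side is continuous, and we shall not need uniqueness of solutions. Let $S^*$ be the equilibrium with $w=w^*$. Call a state *captured* if every maximal solution starting there exists in $\mathcal S$ for all $\tau\ge0$ and tends to $S^*$.

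**Lemma 3** *There is a closed ball $\mathcal N$ about $S^*$ from which all solutions converge uniformly to $S^*$. The set of captured states is open. It contains every state with $w=w^*$, and every state with a constant bank $w\in\mathcal W$ and all $R_k=I$.*

*Proof.* By Lemmas 1 and 2, on a small closed ball about $w^*$ we have, for some $c>0$,
$$L-L(w^*)\asymp|w-w^*|^2,\qquad |\nabla L|\ge c|w-w^*|,\qquad G_k\succeq cI.$$
The matrix $R_k(\tau)$ is an average of $R_k(0)$ and earlier values of $G_k$. So $R_k$ and $R_k^{-1}$ stay bounded while $w$ is in this ball, and
$$\dot L=-\tfrac12\sum_k\nabla_kL^TR_k^{-1}\nabla_kL\le-c'(L-L(w^*))$$
for some $c'>0$. If $w(0)$ is in the ball and has smaller loss than every boundary point, then $w$ cannot leave. It converges exponentially to $w^*$, and $R_k\to G_k(w^*)$. The estimates are uniform for $R_k(0)$ in a compact set of positive definite matrices. This gives $\mathcal N$, and covers the states with $w=w^*$.

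For a continuous vector field, solutions whose initial points converge have a subsequence converging to a solution from the limit point, uniformly on compact parts of its interval of existence [18, Theorem II.3.2]. Solutions from a captured state enter the interior of $\mathcal N$. Hence so do all solutions from sufficiently nearby states, which proves openness.

Now start from a constant bank with $R_k=I$. Then $e^{-\tau}I\preceq R_k\preceq I$. Let $\rho$ collect the off-diagonal blocks of the $R_k$, which couple bias and slope. By Lemma 1, locally
$$|\dot\xi|+|\dot\rho|\le C(|\xi|+|\rho|).$$
Gronwall's inequality shows that $\xi$ and $\rho$ remain zero. Thus
$$\dot y_k=\frac{p_k}{n_k}(\mu_k-y_k),$$
where $p_k$ and $\mu_k$ are the Gaussian mass and centroid of $I_k$, and $n_k\in[e^{-\tau},1]$ is the first diagonal entry of $R_k$. Since $\mu_k<c_k<\mu_{k+1}$, we have $\dot h_k\ge-e^\tau h_k$. So biases do not collide in finite time.

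It remains to show that $\delta=\max_k|y_k-y_k^*|$ tends to zero; compare [16] for Lloyd's iteration. Suppose that $y_k-y_k^*=\delta>0$. Both endpoints of $I_k$ are at most the corresponding endpoints of $I_k^*+\delta$. Therefore $\mu_k-\delta$ is at most the mean of the density proportional to $\varphi(z)e^{-\delta z}$ on $I_k^*$. This mean equals $y_k^*$ at $\delta=0$, and its derivative in $\delta$ is minus a variance. For bounded $\delta$ it follows that
$$\mu_k-y_k\le-c\delta.$$
Moreover, $p_k$ is bounded below, because $y_k$ is bounded and either $k=1$ or $h_{k-1}\ge h_{k-1}^*$. Hence $\dot y_k\le-c'\delta$.

The case $y_k-y_k^*=-\delta$ is symmetric, so $\delta$ decreases exponentially. The solution therefore exists for all time and tends to $S^*$. ∎

**Lemma 4** *Almost every realization of the data has the following property. For each compact set $\mathcal C$ of captured states and all sufficiently large $\lambda$, every run of (5) starting in $\mathcal C$ is trapped.*

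*Proof.* Put $F=|U|^2+|U||Y|$, so that $|H|\le F$. For each closed ball $\mathcal O\subset\mathcal W$ with rational radius and rational center $w_{\mathcal O}$, let $\chi_{\mathcal O}(t)$ indicate that the winner at time $t$ is not unique and constant over $\mathcal O$. Then
$$|H(w,t)-H(w_{\mathcal O},t)|\le2F\chi_{\mathcal O}\qquad(w\in\mathcal O).$$
As $\mathcal O$ shrinks to a point of $\mathcal W$, we have $E[(1+F)\chi_{\mathcal O}]\to0$.

Fix a realization on which the ergodic theorem holds for the countably many functions $F$, $\chi_{\mathcal O}$, $F\chi_{\mathcal O}$, $H(w_{\mathcal O},\cdot)$ and $1_{\{Z=i,\,Y\in I_k^*\}}$. For each such function $f$,
$$\sum_{t_1<t\le t_2}f(t)=(t_2-t_1)Ef+o(\lambda+t_2),\tag{7}$$
uniformly in $0\le t_1\le t_2$, as $\lambda+t_2\to\infty$.

*Limit paths solve (6).* Consider runs $S^n$ with parameters $\lambda_n$, and times $t_n$ such that $\lambda_n+t_n\to\infty$ and $S^n(t_n)$ tends to a captured state. Use the time variable
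$$\nu=\frac{\lambda_n+t}{\lambda_n+t_n}.$$
By (5) and (7), the increment of $\nu S^n$ over a bounded interval is at most its length times $EF$, plus $o(1)$. A subsequence therefore converges locally uniformly to a Lipschitz path $\nu S(\nu)$.

At a time when $S(\nu)\in\mathcal S$, take a small ball $\mathcal O$ with the limiting bank in its interior. On a short time interval around $\nu$, the approximating banks eventually lie in $\mathcal O$. By (7), the difference quotients of $\nu S$ there are within $2E[F\chi_{\mathcal O}]$ of $\bar H(w_{\mathcal O})$. Shrinking $\mathcal O$ gives $d(\nu S)/d\nu=\bar H(w)$. With $\tau=\log\nu$, this is (6). Since its initial state is captured, the limit remains in $\mathcal S$.

*Late visits to $\mathcal N$ imply convergence.* Choose $\tau_1>0$ so that all solutions from $\mathcal N$ lie in its interior at time $\tau_1$. By the preceding paragraph and compactness, there is $\Lambda$ with the following property. If $\lambda+t\ge\Lambda$ and $S(t)\in\mathcal N$, then $S(t')\in\mathcal N$ at the first time $t'$ with $\lambda+t'\ge e^{\tau_1}(\lambda+t)$.

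Such a run thus returns to $\mathcal N$ indefinitely. For fixed $J$, its segments spanning $J+1$ successive return intervals have, as limits, only solutions from $\mathcal N$. Hence $\limsup|S(t)-S^*|$ is at most the largest distance from $S^*$ of these solutions after time $J\tau_1$. Letting $J\to\infty$ gives $S(t)\to S^*$.

*Runs from $\mathcal C$ converge.* Otherwise there would be non-convergent runs from $\mathcal C$ with $\lambda_n\to\infty$. A subsequence would approach a solution from $\mathcal C$, which enters the interior of $\mathcal N$. These runs would then visit $\mathcal N$ with $\lambda_n\ge\Lambda$, a contradiction.

Finally, let $\mathcal O$ contain $w^*$ in its interior. Eventually the allocation agrees with that of $w^*$ whenever $\chi_{\mathcal O}=0$. Shrinking $\mathcal O$ gives
$$N_{ik}(t)/t\to\Pr(Z=i,\ Y\in I_k^*)=\alpha_iP_k.\qquad∎$$

Part (i) of Theorem 2 follows from Lemmas 3 and 4, applied to each ordering of the biases.

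For part (ii), observe that $M(y_k^*)\succ0$. This is immediate if $\sigma\le1/2$, and for $m=2$ it follows from $y_k^*\ne0$. For each $k$ we can therefore choose finitely many points $(x,y_k^*)$ in the support of $(X,Y)$ whose vectors $(1,x)$ span $\mathbb R^{d+1}$. Join them into one list, of length $\ell$.

Start at $w^*$ and present this list $n$ times. Each datum has a unique winner, whose error is zero, so the weights never move. As $n\to\infty$, the state tends to one with $w=w^*$ and all $R_k\succ0$. By Lemma 3, this limit has a compact neighborhood $\mathcal C$ of captured states.

By Lemma 4, the probability of being trapped tends to one as the parameter in (5) grows, uniformly over initial states in $\mathcal C$. Fix $n$ so large that the state after $n\ell$ steps is interior to $\mathcal C$, and that this probability is at least $1/2$ for the parameter $\lambda+n\ell$.

All winners in the first $n\ell$ steps are strict. Hence sufficiently close initial weights and data also lead into $\mathcal C$, and this event has positive probability. The subsequent data are independent of it, and the run continues by (5) with parameter $\lambda+n\ell$. This proves (ii). ∎

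### Blocks, and modules without bias

The bank $w^*$ relies on bias terms and on allocating one datum at a time. One might try removing the biases, or allocating blocks of $B$ data from the same source. For independent Gaussian regressors and noise-free sources, the loss becomes
$$L_B(w)=\sum_i\alpha_iE\min_k|\mathbf X(w_k-\theta_i)|^2,\qquad w_k\in\mathbb R^d,$$
where $\mathbf X$ is a standard Gaussian $B\times d$ matrix. No choice of $B$ and $m$ removes the bad minima for all sources.

**Theorem 3** *For every $B\ge1$ and $m\ge6$, there are six distinct sources in $\mathbb R^2$, with positive probabilities, for which $L_B$ has a local minimum of positive value. Its global minimum is zero.*

*Proof.* Take two rare sources $p_1=(-1,0)$ and $p_2=(0,-1)$. Take four frequent sources $p_i+\varepsilon u_{i\pm}$, where $u_{1\pm}=(1,\pm1)$ and $u_{2\pm}=(\pm1,1)$. Let $a^\circ$ place four modules on the frequent sources. We shall confine the other $n=m-4$ modules near the origin.

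Let $r_i$ be the least block error norm of the first four modules on source $p_i$. One additional module at $q$ reduces the sum of the two rare sources' losses by
$$\gamma_\varepsilon(q)=\sum_{i=1}^2E\big(r_i^2-|\mathbf X(q-p_i)|^2\big)_+.$$
For $q$ near zero, write $q-p_i=\rho_i\omega_i$ with $|\omega_i|=1$. The vectors $g=\mathbf X\omega_i$ and $g'=\mathbf X\omega_i^\perp$ are independent standard Gaussians. For small $\varepsilon$, a positive gain requires $|g|\le C\varepsilon|g'|$, and the gain is then at most $C\varepsilon^2|g'|^2$.

Substitute $g=\varepsilon\tilde g$. Since $p_1-p_2$ is not parallel to $\omega_i$,
$$r_i/\varepsilon\to|g'|\min_\pm|u_{i\pm}\cdot\omega_i^\perp|.$$
Dominated convergence, applied along any convergent sequence of points $q$, gives uniformly near zero
$$\varepsilon^{-B-2}\gamma_\varepsilon(q)\to C_B\Psi(q),\qquad \Psi(q)=\sum_{i=1}^2\rho_i^{-B}\min_\pm|u_{i\pm}\cdot\omega_i^\perp|^{B+2},$$
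with $C_B>0$. For $q=(x,y)$,
$$\Psi(q)=2-B(x+y)-(B+2)(|x|+|y|)+O(|q|^2).$$
So zero is a strict local maximum. Choose a small closed disk $\mathcal D$ about zero and $\delta>0$ such that $\Psi\le2$ on $\mathcal D$ and $\Psi\le2-\delta$ on its boundary.

The joint gain of $n$ modules is at most the sum of their individual gains. Choose interior points $q_1^\circ,\dots,q_n^\circ$, in pairwise different directions from each $p_i$, with $\sum_j\Psi(q_j^\circ)>2n-\delta/2$. For small $\varepsilon$ their gains add exactly. Indeed, if two of them beat $r_i$, then $\|\mathbf X\|\le C\varepsilon\|\mathbf X\|$, which is impossible for $\mathbf X\ne0$.

Let $\ell(a,q)$ be the sum of the rare sources' losses. We can now fix $\varepsilon$ so that
$$\ell(a^\circ,q)>\ell(a^\circ,q^\circ)\qquad\text{for all }q\in\partial(\mathcal D^n).$$
By continuity, $\ell(a,q)>\ell(a^\circ,q^\circ)$ for these $q$ and all $a$ in a small closed ball $\mathcal A$ about $a^\circ$.

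On $\partial\mathcal A\times\mathcal D^n$, some frequent source coincides with no module. By compactness, the frequent sources' total loss has a positive lower bound there, whereas it vanishes at $(a^\circ,q^\circ)$. Give each rare source probability $\eta$ and each frequent source probability $(1-2\eta)/4$. For small $\eta$, the loss $L_B$ exceeds $L_B(a^\circ,q^\circ)$ on the whole boundary of $\mathcal A\times\mathcal D^n$.

The minimum over this set is therefore interior. It is positive because no module equals $p_1$. ∎

## 4 Examples

**Group A: three or more noise-free sources.** For $K\ge3$, let
$$\theta_i=(\cos(2\pi i/K),\ \sin(2\pi i/K)),\qquad \alpha_i=1/K.$$
Then $\Sigma=I/2$. The regressors may be independent, or may be the last two values of a Gaussian white noise input. The switching may be any stationary ergodic process with these probabilities which is independent of the input. This includes a periodic schedule with random phase and arbitrarily long dwell times. Theorems 1 and 2(i) apply for every $m$.

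**Group B: autoregressive and chaotic sources.** Consider
$$Y(t)=\pm aY(t-1)+\sqrt{1-a^2}\,e(t),$$
with standard Gaussian white noise $e$ and independent, equiprobable, stationary ergodic switching. The stationary solution satisfies C1 and C2 with $\sigma=a^2$. Theorems 1 and 2(i) apply for every $m$ when $a^2\le1/2$.

For an instance of the noise-free model of [1], let $\Phi$ be the normal distribution function and put $T(y)=\Phi^{-1}(2\Phi(-|y|))$. This map is even, preserves $N(0,1)$, and is conjugate to the tent map, so it is mixing. With the same switching and a Gaussian initial value, take
$$Y(t)=\pm T(Y(t-1)),\qquad X(t)=T(Y(t-1)).$$
Then $X(t+1)=T(X(t))$, and C1 and C2 hold. Two modules can represent these chaotic sources exactly, yet Theorems 1 and 2(i) apply with $m=2$.

**Group C: the need for a bound on $\sigma$.** Two noise-free sources satisfying C2 have $\sigma=1$. Let $m\ge3$ be odd. The middle cell of the quantizer is $(-c,c)$, and the neighboring biases are $\pm2c$. Perturb only the middle slope, by a unit vector along $\theta_1$. Formula (2) gives
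$$Q=\int_{-c}^cz^2\varphi(z)\,dz-c^3\varphi(c)\le c^3\big(\tfrac23\varphi(0)-\varphi(c)\big).$$
By (1), $2c\le E[Y\mid Y>c]\le c+\sqrt{2/\pi}$. Thus $\varphi(c)/\varphi(0)\ge e^{-1/\pi}>2/3$, and $Q<0$. Under C1 and C2, three is therefore the least number of noise-free sources for which $w^*$ can be stable for every $m$.

## 5 Conclusion

Competition with least squares retraining can settle on a division of the data which carries no information about the sources. For one fixed triple of noise-free linear sources, this state is stable for every number of affine modules. Under strong initial regularization it attracts all runs with distinct initial biases and sufficiently small slopes. Hence neither realizability nor any fixed surplus of modules guarantees specialization.

The scope of these results is as follows. Theorems 1 and 2 use the Gaussian and balance conditions C1 and C2. The neighborhoods, and the size of $\lambda$ in Theorem 2(i), depend on $m$. Theorem 3 concerns the loss only, and its sources depend on $B$ and $m$. We have not analyzed rules which create or reinitialize modules during a run. Whether a single source configuration has bad minima for all $m$ when $B\ge2$ is left open.
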